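\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Optimal Submission Fee in Risk-Taking Contests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents stop privately observed diffusions and pay a fee to submit the results to a winner-take-all contest. The designer maximizes the expected top performance in the symmetric equilibrium. If the drift changes sign at most once, from positive to negative, her payoff is strictly single-peaked in the fee. We characterize the unique optimal fee and give a necessary and sufficient condition for it to be positive. For Brownian motion with negative drift the fee solves an elementary equation and, if the cap on fees does not bind, achieves as much as dictating a common stopping rule would. When the drift is negative and lower prizes are allowed, a single prize remains optimal if the ratio of drift to variance is nondecreasing, but need not be otherwise.
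\end{abstract}

\noindent\textbf{\textit{Keywords:}} Contest Design, Optimal Stopping, Diffusions, Submission Fees\\
\textbf{\textit{JEL Classifications:}} C72; C73; D81; D82

\section{Introduction}

The sponsor of a design competition builds only the winning design, and a firm that runs an innovation contest develops only the best prototype. Such organizers care about the best entry. Their contestants choose how much to gamble and, having seen the outcome, whether it is worth handing in. Through charges and paperwork, the organizer decides how costly handing it in will be. How costly should she make it?

\cite{W} adds a submission fee to the contest of \cite{SS}, in which $n$ agents privately stop independent processes that are absorbed at zero. His Theorem 3.6 covers Brownian motion with drift and exponential Brownian motion.\footnote{Our comparisons are with the 2021 preprint. The abstract of the journal version reports the same conclusion.} It shows that the largest permitted fee is optimal when the drift is nonnegative, and that some positive fee is optimal when the drift is negative. Only in the second case does the principal face a trade-off, and there the argument signs a derivative at zero. It does not say what the optimal fee is, whether it is unique, or whether another contest would do better.

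We answer these questions in three theorems, all of which concern the symmetric equilibrium. Theorem \ref{main} applies to diffusions whose drift changes sign at most once, from positive to negative. This class includes both of the processes above, any other process with a drift of constant sign, and mean-reverting processes. For any number of agents, the expected top performance is strictly single-peaked in the fee, and it is concave if the drift is nonpositive. The optimal fee is therefore unique and is determined by a first-order condition. We obtain an exact test for it to be positive. The test is passed whenever the scale function is log-concave, which recovers Whitmeyer's theorem. It is failed by an Ornstein--Uhlenbeck process with a large initial value.

Theorem \ref{brownian} solves the Brownian case. With drift $\mu<0$, volatility $\sigma$, initial value $x_0$ and a unit prize, the best fee is the root $c\in(0,1)$ of
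\[1+(n-1)c^{\frac{n}{n-1}}=nc\,e^{2|\mu|x_0/\sigma^2},\]
provided the principal may charge that much. With this fee she does exactly as well as if she could dictate a common stopping rule. Thus no combination of prizes, performance standards and output-dependent transfers has a better equilibrium in which agents act independently and symmetrically.

The reason is simple. Let $F$ be an agent's distribution of output and $h$ the scale function. Raising the chance that the agent exceeds $x$ matters to the principal only when all the others fall short, which has probability $F(x)^{n-1}$. It uses up the agent's capacity for gambling at rate $h'(x)$. The principal therefore wants $F^{n-1}$ to be proportional to $h'$, whereas competition makes $F^{n-1}$ affine in $h$, with the fee as its intercept. For Brownian motion with negative drift, $h'$ is itself affine in $h$ with a positive intercept, and the right fee makes the two conditions coincide.

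Theorem \ref{prizes} lets the principal choose rank-order prizes along with the fee when the drift is negative. If the ratio of drift to variance is nondecreasing in the state, she should offer a single prize. If it is strictly decreasing, there are at least three agents and the optimal fee is below the cap, she gains by adding a second prize. Brownian motion is the boundary between these cases.

\subsection{Related Work}

The model with a fee and its winner-take-all equilibrium are due to \cite{W}. Without a fee, \cite{FH} reduce the contest for general diffusions to the driftless one, and \cite{FN} find the equilibrium for general prizes. Our Proposition \ref{eqm} is a routine combination of these results, proved by the concavification argument familiar from this literature. \citet[Theorem 3.8]{NZ} show that, for Brownian motion with drift and no fee, winner-take-all maximizes the expected top performance. Theorem \ref{prizes} extends this conclusion to fees and to a class of processes with negative drift, and identifies another class for which it fails. The comparisons of Nutz and Zhang and of Whitmeyer rest on distributions that cross once. Ours may cross twice, and we use sign-change arguments in the tradition of \cite{KN}.

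The symmetric planner whom we use as a benchmark is studied by first-order methods in \cite{W26}, where distributions are chosen at a convex cost. \cite{KKR} study prize design when agents choose both effort and risk, and \cite{CHS} maximize the top performance in all-pay contests with private abilities. One step in our proof of Lemma \ref{key} is an instance of an inequality of \cite{B}.

\section{The Main Analysis}\label{model}

Each of $n\ge2$ agents privately observes an independent copy of a nonexplosive diffusion
\[dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0>0,\]
absorbed at $0$, where $\mu$ and $\sigma>0$ are continuous on $(0,\infty)$. Put $\rho\coloneqq-2\mu/\sigma^2$. The scale function $h$ solves $h''=\rho h'$ with $h'>0$. We assume that it is finite at $0$ and normalize $h(0)=0$ and $h(x_0)=1$. Write
\begin{equation}\label{vw}
v\coloneqq h^{-1},\qquad w\coloneqq 1/v',\qquad\text{so that}\qquad w'(z)=\rho(v(z)).
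\end{equation}

An agent chooses a possibly randomized stopping time $\tau$ and then decides whether to submit $X_\tau$.\footnote{On the event $X_t\to0$ we allow $\tau=\infty$, with $X_\infty=0$. This is needed for exponential Brownian motion, which never reaches $0$.} Submitting costs $c\in[0,\bar c]$, where $\bar c\in(0,1)$ is a given cap. An agent who does not submit gets $0$. The $k$th highest submission receives $R_k$, with ties broken uniformly, where $1=R_1\ge\dots\ge R_n=0$. Fees are thus measured in units of the first prize. The principal's payoff is $\E[\max_iX^i_{\tau_i}]$.

Define
\[a\coloneqq\frac1{n-1},\qquad \lambda(c)\coloneqq\int_0^1(y^{n-1}-c)_+\,dy=\frac{1-nc+(n-1)c^{1+a}}{n},\qquad \bar z(c)\coloneqq\frac{1-c}{\lambda(c)},\]
and $p(c)\coloneqq-\lambda'(c)=1-c^a$. The function $\bar z$ is strictly increasing, with $\bar z(0)=n$. Throughout we assume $h(\infty)>\bar z(\bar c)$. This is the parametric assumption of \cite{W}, and it is automatic when $\mu\le0$, because $h$ is then convex.

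It is convenient to describe a strategy by the scaled output $Z=h(X_\tau)$. The following facts are standard.

\begin{remark}\label{feasible}
Every strategy has $\E Z\le1$, since $h(X)$ is a nonnegative local martingale. Every law on $[0,h(\infty))$ with mean $1$ is feasible for $Z$: it is a mixture of mean-one laws on at most two points, and each of those is obtained by stopping on exit from an interval.
\end{remark}

An entrant who beats each rival independently with probability $y$ expects the prize
\[g(y)\coloneqq\sum_{k=1}^nR_k\binom{n-1}{k-1}y^{n-k}(1-y)^{k-1}.\]
Set $\gamma(u)\coloneqq g(u^a)$. Then $\gamma(0)=0$, $\gamma(1)=1$, and
\[\gamma'(u)=\sum_{k=1}^{n-1}(R_k-R_{k+1})\binom{n-2}{k-1}\left(u^{-a}-1\right)^{k-1}.\]
For winner-take-all, $\gamma(u)=u$. For every other schedule, $\gamma$ is strictly increasing and strictly concave, so that $\gamma(u)\ge u$. Let $U$ be a random variable with cdf $u^a$ on $[0,1]$.

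\begin{proposition}\label{eqm}
For every prize schedule and fee, a symmetric equilibrium exists. In any such equilibrium, an agent almost surely submits if and only if her output is positive, and $Z$ has the law of $Q(U)$, where
\[Q(u)=\frac{(\gamma(u)-c)_+}{\E(\gamma(U)-c)_+}.\]
The principal's payoff is $n\E[U\,v(Q(U))]$.
\end{proposition}

Under winner-take-all, $Q$ is $Q_c(u)\coloneqq(u-c)_+/\lambda(c)$. An agent submits with probability $p(c)$, her output has cdf $F_c(x)=\min\{1,c+\lambda(c)h(x)\}^a$, and the principal gets
\begin{equation}\label{M}
M(c)\coloneqq\int_0^\infty\left(1-F_c(x)^n\right)dx=\int_0^{\bar z(c)}\left(1-(c+\lambda(c)z)^{1+a}\right)v'(z)\,dz.
\end{equation}
Since $v'$ is integrable near $0$, dominated convergence shows that $M$ is continuously differentiable on $[0,\bar c]$, with
\begin{equation}\label{M1}
M'(c)=(1+a)\int_0^{\bar z(c)}(c+\lambda(c)z)^a\,(p(c)z-1)\,v'(z)\,dz.
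\end{equation}

\section{Comparative Statics}

Until Theorem \ref{prizes} the contest is winner-take-all. Proofs are collected in Appendix \ref{app}.

Call the drift \emph{downward crossing} if there is $\hat x\in[0,\infty]$ such that $\mu\ge0$ on $(0,\hat x)$ and $\mu\le0$ on $(\hat x,\infty)$. Drifts of constant sign qualify. By \eqref{vw}, the condition says that $v'$ is first nondecreasing and then nonincreasing. The main step of the paper is to show that $M$ then bends downward wherever it is falling or nearly flat.

\begin{lemma}\label{key}
Let the drift be downward crossing. There is $\delta>0$ such that, for every $c\in(0,\bar c]$,
\[M'(c)<\delta\quad\Longrightarrow\quad M''(c)<0.\]
Moreover, $M''\le0$ on $(0,\bar c]$ if $\mu\le0$ everywhere, and $M'\ge\delta$ if $\mu\ge0$ everywhere.
\end{lemma}

\begin{theorem}\label{main}
Let the drift be downward crossing. Let $c^*$ be the smallest fee in $[0,\bar c]$ at which Expression \eqref{M1} is nonpositive, or $\bar c$ if there is none.
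\begin{enumerate}
\item $M$ is strictly increasing on $[0,c^*]$ and strictly decreasing on $[c^*,\bar c]$. In particular, $c^*$ is the unique optimal fee.
\item If $\mu\le0$ everywhere, $M$ is concave. If $\mu\ge0$ everywhere, $c^*=\bar c$.
\item The optimal fee is positive if and only if
\begin{equation}\label{test}
\int_0^{v(n)}h(x)^{a}\,(h(x)-1)\,dx>0.
\end{equation}
\end{enumerate}
\end{theorem}

Condition \eqref{test} can go either way.

\begin{corollary}\label{positive}
If the drift is downward crossing and $h$ is log-concave, then $c^*>0$. For the Ornstein--Uhlenbeck process $dX_t=-X_t\,dt+dW_t$ and any fixed $n$, $c^*=0$ for all sufficiently large $x_0$.
\end{corollary}

Brownian motion with drift and exponential Brownian motion both have log-concave scale functions, so these results contain Theorem 3.6 of \cite{W}. The characterization of $c^*$ also lets us rank optimal fees across processes.

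\begin{corollary}\label{rank}
Fix $n$ and $\bar c$. If two processes have downward crossing drifts and $\tilde v'/v'$ is nonincreasing, then $\tilde c^*\le c^*$. For exponential Brownian motion $dX_t=\mu X_t\,dt+\sigma X_t\,dW_t$ with constants $\mu<0<\sigma$, the optimal fee is independent of $x_0$ and nonincreasing in $\kappa\coloneqq1-2\mu/\sigma^2$. When $n=2$ it equals
\[\min\left\{\bar c,\ \frac1{\kappa(2\kappa-1)}\right\}.\]
\end{corollary}

Next we compare the fee with arbitrary instruments. Call a cdf $F$ a \emph{symmetric first best} if it maximizes $\int_0^\infty(1-F^n)\,dx$ over all distributions that an agent can induce. This is the problem of a principal who can impose one randomized stopping rule, to be followed independently by all agents. Its value bounds her payoff in any contest whose equilibrium outputs are independent and identically distributed.

\begin{theorem}\label{brownian}
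Let $\rho$ be a constant $A>0$, as it is for Brownian motion with negative drift, and put $B\coloneqq e^{Ax_0}-1$. The equation $\lambda(c)=Bc$ has a unique root $c^\circ\in(0,1)$.
\begin{enumerate}
\item The optimal fee is $\min\{\bar c,c^\circ\}$.
\item $F_{c^\circ}$ is the unique symmetric first best, and its value is
\[M(c^\circ)=\frac1A\left(\log\frac1{c^\circ}-1+c^\circ e^{Ax_0}\right).\]
\item $c^\circ$ is strictly decreasing in $n$ and in $Ax_0$, and $nc^\circ\to1/B$ as $n\to\infty$.
\end{enumerate}
Conversely, for any process in our model, if $F_c$ is a symmetric first best for some $c\in[0,\bar c]$, then $\rho$ is a positive constant on the interior of the support of $F_c$.
\end{theorem}

With two agents, $c^\circ=e^{Ax_0}-\sqrt{e^{2Ax_0}-1}$. If $e^{Ax_0}=5/4$, for example, it is half of the prize.

\begin{remark}
Theorem \ref{main} can fail if the drift changes sign once in the opposite direction. Take Brownian motion with negative drift and $c^\circ<c_1<\bar c$. Alter the drift so that $v'$ is unchanged up to $\bar z(c_1)$, turns upward just after that point, and reaches a large constant halfway to $\bar z(\bar c)$. By \eqref{M}, $M$ is unchanged on $[0,c_1]$, so $c^\circ$ is still a strict local maximum. But $M(\bar c)>M(c^\circ)$ if the constant is large enough.
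\end{remark}

By the converse in Theorem \ref{brownian}, a fee generally falls short of the symmetric first best. We therefore ask whether lower prizes can help.

\begin{theorem}\label{prizes}
Let $\mu<0$ everywhere, and let the principal choose both the prize schedule and the fee.
\begin{enumerate}
\item If $\mu/\sigma^2$ is nondecreasing, her unique optimal choice is winner-take-all with fee $c^*$.
\item If $\mu/\sigma^2$ is strictly decreasing, $n\ge3$ and $c^*<\bar c$, some contest with two positive prizes is strictly better than every winner-take-all contest.
\end{enumerate}
\end{theorem}

Part 1 covers Brownian motion and exponential Brownian motion with negative drift. The Ornstein--Uhlenbeck process of Corollary \ref{positive} has a strictly decreasing ratio, as in part 2. To see why the ratio matters, note that the principal would like $u\,v'(Q(u))$ to be constant where $Q>0$. The $Q$ that achieves this is convex in the first case and, where positive, concave in the second. A single prize makes $Q$ affine where it is positive, and lower prizes can only make it concave there.

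\section{Discussion}

When the drift is downward crossing, the principal can find the best fee by local adjustment, since her payoff has only one peak. In the Brownian model with negative drift and a slack cap, that fee and a single prize are all she needs. For other processes the advice can change: the best fee may be zero, and a second prize may help.

Our analysis is confined to symmetric equilibria, and our benchmark to symmetric, independent play. We make no claim about a principal who can assign agents different roles or tell them about each other's progress. In the second case of Theorem \ref{prizes} we have shown that one prize is not optimal, but the optimal schedule remains to be found.

\appendix
\numberwithin{equation}{section}
\section{Omitted Proofs}\label{app}

\subsection{Proposition \ref{eqm} Proof}

\begin{proof}
Let $\beta=\E(\gamma(U)-c)_+\ge\lambda(c)$. Then $Q(U)$ has mean $1$ and is at most $\bar z(\bar c)$, so its law is feasible. If the others play as described, submitting $z$ pays $\min\{\beta z,1-c\}$. No strategy earns more than $\beta$, and the proposed one earns $\beta$. This proves existence.

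Now take any symmetric equilibrium. Let $G$ be the cdf of $Z$ and $P(z)$ the expected prize from submitting $z$. The function $(P-c)_+$ tends to its supremum $1-c$ as $z\uparrow h(\infty)$, so its concave envelope is nondecreasing. Let $\alpha+\beta z$ support the envelope at $1$, so that $\alpha,\beta\ge0$. By Remark \ref{feasible}, an agent's value is $\alpha+\beta$. Hence her interim payoff is almost surely $\alpha+\beta Z$, and $\beta\,\E Z=\beta$.

If $\beta=0$, then $\alpha\ge1-c$, so all agents always submit and receive a prize of $1$. This contradicts $R_n=0$. Thus $\beta>0$, $\E Z=1$, and positive values are submitted. Submitted values have no atom, because at an atom $P-c$ would touch the line and then jump above it. Therefore $0$ is not submitted, $G$ is continuous on $[0,\infty)$, and $P=g\circ G$.

Let $\underline z$ be the essential infimum of the positive values of $Z$. By continuity,
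\[\alpha+\beta\underline z=g(G(0))-c=P(0)-c\le\alpha,\]
so $g(G(0))=c+\alpha$. If $\alpha>0$, then $G(0)>0$ and an agent would gain by submitting $0$. So $\alpha=0$ and $g(G(0))=c$. Conditional on $Z>0$, we have $\beta Z=g(G(Z))-c$, and $G(Z)$ is uniform on $(G(0),1)$. Since $U^a$ is uniform on $[0,1]$ and $\E Z=1$, this is the stated law. The expected maximum is $n\int_0^1y^{n-1}v(Q(y^{n-1}))\,dy=n\E[Uv(Q(U))]$.
\end{proof}

\subsection{Lemma \ref{key} Proof}

\begin{proof}
Fix $c\in(0,\bar c]$ and suppress it from the notation. Integrals in $z$ are over $(0,\bar z)$ unless limits are shown. Put
\[u(z)\coloneqq c+\lambda z\in[c,1],\qquad \hat u\coloneqq u(1/p),\qquad \psi(z)\coloneqq\frac{a(1-pz)^2}{u(z)}+\lambda''z,\]
where $\lambda''=ac^{a-1}$. On $(0,\bar z)$ the variable $Z$ has density $a\lambda u^{a-1}$, with mass $p$ and first moment $1$. Therefore
\begin{equation}\label{zero}
\int u^{a-1}(pz-1)\,dz=0,
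\end{equation}
and in particular $1/p<\bar z$. Differentiating \eqref{M1}, with $\bar z'=(p\bar z-1)/\lambda$, gives
\begin{equation}\label{M2}
\frac{M''(c)}{1+a}=\frac{(p\bar z-1)^2}{\lambda}\,v'(\bar z)-\int u^a\psi\,v'\,dz.
\end{equation}

\emph{Step 1: the driftless case.} Let $M_0$ be the payoff when $v(z)=z$. Write $\ell_t=c+(1-c)t$. By Proposition \ref{eqm},
\[M_0(c)=n\frac{\E[U(U-c)_+]}{\E(U-c)_+}=n\frac{\int_0^1t\,\ell_t^{a}\,dt}{\int_0^1t\,\ell_t^{a-1}\,dt}.\]
This is concave in $c$ by Beckenbach's inequality, whose short proof we recall. If $n=2$, $M_0$ is affine. If $n\ge3$, then $M_0=nN_a^aN_{a-1}^{1-a}$, where $N_q=(\int_0^1t\,\ell_t^q\,dt)^{1/q}$. For nonzero $q<1$, the reverse Minkowski inequality makes $N_q$ concave in $c$. A weighted geometric mean of positive concave functions is concave.

Applying \eqref{M2} to $M_0$ yields $(p\bar z-1)^2/\lambda\le\int u^a\psi\,dz$. For general $v$, with $m\coloneqq v'(\bar z)>0$, we conclude that
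\begin{equation}\label{bound}
\frac{M''(c)}{1+a}\le\int u^a\psi\,(m-v')\,dz.
\end{equation}
If $\mu\le0$, then $v'\ge m$ on $(0,\bar z)$, and so $M''\le0$.

\emph{Step 2: a pointwise inequality.} Let $\chi(z)\coloneqq\psi(z)/(1-pz)$ on $[0,1/p)$. We claim that
\begin{equation}\label{chi}
u(y)\chi(y)\le\hat u\,\chi(z)\qquad\text{whenever }0\le y\le z<1/p.
\end{equation}
The left side equals $a(1-py)+\lambda''y(c+\lambda y)/(1-py)$. It is convex in $y$, since the second term is a power series with nonnegative coefficients. So it suffices to check $y=z$ and $y=0$. The first case follows from $u(z)\le\hat u$. In the second we must show that $\hat u\chi(z)\ge a$.

Since $\lambda''$ is nonincreasing and $p(1)=\lambda(1)=0$,
\[\frac{p(c)^2}{2}=\int_c^1p(b)\lambda''(b)\,db\le\lambda''(c)\int_c^1p(b)\,db=\lambda''(c)\lambda(c).\]
Put $t=pz$ and $r=\lambda/(pc)$. Then $u(z)=c(1+rt)$ and $\hat u=c(1+r)=(\lambda/p)(1+r)/r$. Using the last display and $a\le1$,
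\[\frac{\hat u\chi(z)}{a}\ge\frac{(1+r)(1-t)}{1+rt}+\frac{(1+r)\,t}{2r(1-t)}.\]
If $r\le1$, the two terms are at least $1-t$ and $t$, respectively. If $r\ge1$, their sum is at least
\[\frac{2(1-t)}{1+t}+\frac{t}{2(1-t)}=1+\frac{7t^2-7t+2}{2(1-t^2)}>1.\]
This proves \eqref{chi}.

\emph{Step 3: splitting $v'$.} On $(0,\bar z]$ write $v'=f_0+f_1$, with $f_0=\min\{v',m\}$ and $f_1=(v'-m)_+$. Because $v'$ first rises and then falls, $f_0$ is nondecreasing. With $z_1\coloneqq\inf\{z:f_0(z)=m\}$, we have $f_1=0$ below $z_1$ and $f_0=m$ above it. Define
\[J\coloneqq\int u^{a-1}(pz-1)f_0\,dz,\qquad L\coloneqq\int u^a(1-pz)f_1\,dz.\]
By \eqref{zero}, we may subtract any constant from $f_0$ in $J$. Subtracting $f_0(1/p)$ shows that $J\ge0$. Subtracting $m$ shows that
\begin{equation}\label{J}
J=\int_0^{z_1}u^{a-1}(1-pz)(m-f_0)\,dz.
\end{equation}
Since $u=\hat u+(\lambda/p)(pz-1)$ and $u^{a-1}\ge1$, Expression \eqref{M1} gives
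\[\frac{M'(c)}{1+a}\ge\hat uJ-L+\frac\lambda p\int(pz-1)^2f_0\,dz.\]
The last term is a positive continuous function of $c$ on all of $[0,\bar c]$. Let $\delta$ be $1+a$ times its minimum there. Then
\begin{equation}\label{delta}
M'(c)\ge\delta+(1+a)(\hat uJ-L).
\end{equation}
If $\mu\ge0$, then $f_1=0$, and so $M'\ge\delta$.

\emph{Step 4: conclusion.} Suppose $M'(c)<\delta$. By \eqref{delta}, $L>\hat uJ\ge0$, which forces $z_1<1/p$. Let $\xi$ be the infimum of $\chi$ on $[z_1,1/p)$. By \eqref{chi}, $\xi\ge a/\hat u>0$, and $u\psi\le\xi\hat u(1-pz)$ on $[0,z_1]$. Also $\psi\ge\xi(1-pz)$ on $[z_1,\bar z]$: this is the definition of $\xi$ below $1/p$, and from $1/p$ on the right side is nonpositive. Together with \eqref{J}, these give
\[\int u^a\psi\,(m-f_0)\,dz\le\xi\hat uJ<\xi L\le\int u^a\psi f_1\,dz.\]
By \eqref{bound}, $M''(c)<0$.
\end{proof}

\subsection{Theorem \ref{main} Proof}

\begin{proof}
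By definition, $M'>0$ on $[0,c^*)$. If $c^*<\bar c$, then $M'(c^*)\le0$. By Lemma \ref{key}, $M'$ strictly decreases to the right of $c^*$ for as long as it stays below $\delta$. It therefore never reaches $\delta$, and it is negative on $(c^*,\bar c]$. This proves part 1. Part 2 follows from the last sentence of the lemma. Finally, $c^*>0$ if and only if $M'(0)>0$, and $M'(0)$ is a positive multiple of
\[I\coloneqq\int_0^nz^a(z-1)v'(z)\,dz.\]
Substituting $z=h(x)$ gives \eqref{test}.
\end{proof}

\subsection{Corollary \ref{positive} Proof}

\begin{proof}
Let $D\coloneqq h/h'$, so that $zv'(z)=D(v(z))$. Since $\int_0^nz^{a-1}(z-1)\,dz=0$,
\begin{equation}\label{I}
I=\int_0^nz^{a-1}(z-1)\bigl(D(v(z))-D(x_0)\bigr)\,dz.
\end{equation}
If $h$ is log-concave, $D$ is nondecreasing and the integrand is nonnegative. It does not vanish identically, for otherwise $v'$ would be proportional to $1/z$ and not integrable at $0$. Hence $I>0$.

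For the Ornstein--Uhlenbeck process, $h(x)=S(x)/S(x_0)$ with $S(x)=\int_0^xe^{y^2}dy$. So $D(x)=e^{-x^2}S(x)$ is Dawson's integral, which does not depend on $x_0$. It has a finite supremum $\bar D$, satisfies $D'=1-2xD$, and has the expansion $D(x)=\frac1{2x}+\frac1{4x^3}+O(x^{-5})$. Thus there is $x_1>0$ such that $DD'\le-1/(8x^3)$ on $[x_1,\infty)$.

Let $x_0\ge\max\{x_1,\bar D\}$. The integrand in \eqref{I} is nonpositive for $z\ge h(x_1)$. On $[1,2]$ we have $v'\le\bar D$, hence $v\le2x_0$, and
\[\frac{d}{dz}D(v(z))=\frac{(DD')(v(z))}{z}\le-\frac1{64x_0^3z}.\]
The interval $[1,2]$ therefore contributes at most $-Cx_0^{-3}$, where $C>0$ depends only on $n$. The interval $(0,h(x_1))$ contributes at most $(\bar D/a)(S(x_1)/S(x_0))^a=o(x_0^{-3})$. So $I<0$ for large $x_0$.
\end{proof}

\subsection{Corollary \ref{rank} Proof}

\begin{proof}
Let $\omega=\tilde v'/v'$. Then $(pz-1)\omega(z)\le(pz-1)\omega(1/p)$, and \eqref{M1} gives $\tilde M'(c)\le\omega(1/p)M'(c)$. Thus $\tilde M'\le0$ wherever $M'\le0$, and $\tilde c^*\le c^*$.

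For exponential Brownian motion, $v(z)=x_0z^\theta$ with $\theta=1/\kappa$, which gives the claims about $x_0$ and $\kappa$. When $n=2$, the substitution $t=(1-c)z$ shows that $M'(c)$ has the sign of
\[\int_0^2\left(c+\frac{(1-c)t}{2}\right)(t-1)t^{\theta-1}\,dt=\frac{2^\theta\left(\theta^2-(2-\theta)c\right)}{\theta(\theta+1)(\theta+2)}.\]
This vanishes at $c=\theta^2/(2-\theta)=1/(\kappa(2\kappa-1))$.
\end{proof}

\subsection{Theorem \ref{brownian} Proof}

\begin{proof}
The root exists and is unique because $\lambda$ decreases from $1/n$ to $0$. Here $h(x)=(e^{Ax}-1)/B$, so $M$ is defined on all of $[0,1)$, and $F^\circ\coloneqq F_{c^\circ}$ satisfies
\[F^\circ(x)^{n-1}=\min\{1,c^\circ e^{Ax}\}.\]
For each $x\ge0$, therefore, $F^\circ(x)$ is the unique minimizer of $y^n-nc^\circ e^{Ax}y$ over $y\in[0,1]$. By Remark \ref{feasible}, every feasible $F$ has $\int_0^\infty(1-F)e^{Ax}dx\le B/A$, with equality for $F^\circ$. Hence
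\[\int_0^\infty(1-F^n)\,dx-\int_0^\infty\left(1-(F^\circ)^n\right)dx\le nc^\circ\int_0^\infty(F^\circ-F)e^{Ax}\,dx\le0,\]
and the first inequality is strict unless $F=F^\circ$. Direct integration gives
\[A\,M(c^\circ)=\log\frac1{c^\circ}-\frac{n-1}{n}\left(1-(c^\circ)^{1+a}\right),\]
which is the stated value because $\lambda(c^\circ)=Bc^\circ$. This proves part 2. In particular, $c^\circ$ maximizes $M$ on $[0,1)$. Part 1 follows from Theorem \ref{main}, applied with a cap above both $\bar c$ and $c^\circ$.

For part 3, $B$ is strictly increasing in $Ax_0$, and $\lambda(c)$ is strictly decreasing in $n$. Moreover, $c^\circ\le1/(nB)\to0$. We have $n\lambda(c)=1-c-(n-1)c(1-c^a)$ and $0\le(n-1)(1-c^a)\le\log(1/c)$. So $nBc^\circ=n\lambda(c^\circ)\to1$.

For the converse, let $G(z)=(c+\lambda z)^a$ be the cdf of $Z$ on $[0,\bar z]$. Let $\zeta$ be smooth, with compact support in $(0,\bar z)$ and integral zero. For small $|\varepsilon|$, $G+\varepsilon\zeta$ is a cdf with mean $1$, so it is feasible. Optimality of $G$ gives $\int G^{n-1}v'\zeta\,dz=0$ for every such $\zeta$. Thus $(c+\lambda z)v'(z)$ equals a constant $\eta>0$ on $(0,\bar z)$. By \eqref{vw}, $\rho\circ v=w'=\lambda/\eta$ there.
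\end{proof}

\subsection{Theorem \ref{prizes} Proof}

\begin{proof}
Since $\rho>0$, $w$ is strictly increasing and $v$ is strictly concave. Set $w(0)\coloneqq w(0+)\ge0$.

\emph{Part 1.} By \eqref{vw}, $w$ is concave. Take a schedule other than winner-take-all and a fee $c$. Let $Q$ be as in Proposition \ref{eqm}, and put $u_0\coloneqq\gamma^{-1}(c)\le c$. We show that winner-take-all with some fee $b\in[0,u_0]$ is strictly better. Theorem \ref{main} then completes the proof.

For $b\in[0,u_0]$, the function $Q-Q_b$ is nonpositive on $[0,u_0]$ and strictly concave on $[u_0,1]$, and $\E[Q(U)-Q_b(U)]=0$. So there are $u_0\le u_1<u_2\le1$ such that it is positive on $(u_1,u_2)$ and negative on $[u_0,1]\setminus[u_1,u_2]$. These strict signs, and the continuity of $Q_b$ in $b$, make $u_1$ and $u_2$ continuous in $b$.

The function $w_b\coloneqq w\circ Q_b$ is concave and nonnegative on $[b,1]$. Define the continuous function
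\[\Delta(b)\coloneqq u_2\,w_b(u_1)-u_1\,w_b(u_2).\]
Concavity and $w_0(0)\ge0$ give $\Delta(0)\ge0$. If $\Delta(u_0)\ge0$, choose $b=u_0$; then $u_1=b$, since $Q(b)=Q_b(b)=0$. Otherwise, choose $b$ with $\Delta(b)=0$.

Let $\eta\coloneqq u_2/w_b(u_2)$. The function $u-\eta w_b(u)$ is convex on $[b,1]$ and vanishes at $u_2$. It is nonpositive at $u_1$, and vanishes there unless $u_1=b$. It is therefore nonpositive on $[u_1,u_2]$ and nonnegative on the rest of $[b,1]$. On $(b,1]$ it has the sign of $uv'(Q_b(u))-\eta$. Consequently, on $(b,1]$,
\[u\bigl(v(Q)-v(Q_b)\bigr)\le u\,v'(Q_b)(Q-Q_b)\le\eta\,(Q-Q_b),\]
and the first inequality is strict on $(u_1,u_2)$. Both $Q$ and $Q_b$ vanish on $[0,b]$. Taking expectations gives $\E[Uv(Q(U))]<\E[Uv(Q_b(U))]$.

\emph{Part 2.} Now $w$ is strictly convex. If $w(0)=0$, then $w(z)\le w(1)z$ on $[0,1]$, and $v'$ is not integrable at $0$. So $w(0)>0$, and $v'$ is bounded and continuous on $[0,\infty)$.

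Let $c=c^*$, so that $M'(c)\le0$. For a function $f$ on $[c,1]$, write $\langle f\rangle\coloneqq\E[f(U)\mathbf 1_{\{U>c\}}]$. Put $K(u)\coloneqq uv'(Q_c(u))$ and $\eta\coloneqq\langle KQ_c\rangle>0$. Substituting $u=c+\lambda z$ in \eqref{M1} gives $M'(c)=(n/\lambda)\langle K(pQ_c-1)\rangle$. Since $\langle Q_c\rangle=1$ and $\langle1\rangle=p$,
\begin{equation}\label{moments}
\langle(K-\eta)(u-c)\rangle=0,\qquad\langle K-\eta\rangle=-\frac\lambda nM'(c)\ge0.
\end{equation}
The function $K-\eta$ has the sign of the strictly concave function $u-\eta w(Q_c(u))$. By the first identity in \eqref{moments}, it is positive somewhere. So there are $c\le u_1<u_2\le1$ such that it is positive on $(u_1,u_2)$ and negative on $[c,1]\setminus[u_1,u_2]$.

Let $\gamma$ belong to the schedule $(1,1,0,\dots,0)$, which is admissible because $n\ge3$, and put $f\coloneqq\gamma-\gamma(c)$. Let $\ell$ be the affine function that agrees with $f$ at $u_1$ and $u_2$. By strict concavity, $f-\ell$ has the sign of $K-\eta$ away from $u_1$ and $u_2$, and $\ell(c)\ge f(c)=0$. By \eqref{moments},
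\begin{equation}\label{gain}
\langle(K-\eta)f\rangle>\langle(K-\eta)\ell\rangle=\ell(c)\langle K-\eta\rangle\ge0.
\end{equation}

Consider the prizes $(1,\varepsilon,0,\dots,0)$ with the fee $(1-\varepsilon)c+\varepsilon\gamma(c)$, which is below $\bar c$ for small $\varepsilon$. By Proposition \ref{eqm}, the equilibrium $Q$ vanishes on $[0,c]$ and equals
\[\frac{(1-\varepsilon)(u-c)+\varepsilon f(u)}{(1-\varepsilon)\lambda+\varepsilon\langle f\rangle}\]
on $[c,1]$. Its derivative in $\varepsilon$ at $0$ is $(f-\langle f\rangle Q_c)/\lambda$. As $v'$ is bounded, the principal's payoff has right derivative $(n/\lambda)\langle(K-\eta)f\rangle$ at $\varepsilon=0$. This is positive by \eqref{gain}, so her payoff exceeds $M(c^*)$ for small $\varepsilon>0$.
\end{proof}

\end{document}
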